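# A Short Proof That Verifying a Model Aggregation Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Goldsmith and Sloan's theorem that testing a partition of a factored Markov decision process for $\varepsilon$-homogeneity is $\mathrm{coNP}^{\mathrm{PP}}$-hard. The reduction uses two blocks and fluents that never interact, and its correctness follows from a single identity. We also prove the matching upper bound. The original reduction starts from a 3CNF problem that is now known to be in NP. Ours avoids that problem, and a second reduction shows that hardness holds under all the structural restrictions claimed for the original instances.

## Introduction

A Markov decision process (MDP) described by $n$ Boolean variables, or *fluents*, has $2^n$ states. One way to plan in such a model is to merge states that behave almost alike and solve the smaller model that results (Dean & Givan 1997; Dean, Givan, & Leach 1997). The guarantees for this method require the partition of the states to be *$\varepsilon$-homogeneous*, so one would like to test that property.

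Goldsmith and Sloan's main theorem says that the test is $\mathrm{coNP}^{\mathrm{PP}}$-hard (Goldsmith & Sloan 2000, Theorem 1). Theirs is the only earlier proof that we know. It builds a network that evaluates the clauses of a formula, drives the network with a four-valued phase variable, and checks three blocks for stability against one another.

We show that no evaluating network is needed. Blocks are themselves described by formulas, so the probability of entering a block can directly be the probability that a formula is satisfied. All that remains is to put the two extreme values of this probability in the same block, and one bit that the action erases does this. The clause fluents, the synchronous arcs, the cycle of phases, the third block and the case analysis all disappear.

There is another reason to revisit the proof. It reduces from E-MAJSAT restricted to 3CNF formulas, whereas the completeness result that it cites allows clauses of any width (Littman, Goldsmith, & Mundhenk 1998). It has since been shown that one can decide in polynomial time whether more than half of all assignments satisfy a 3CNF formula (Akmal & Williams 2021, Theorem 1.4). The restricted problem is therefore in NP, and is not $\mathrm{NP}^{\mathrm{PP}}$-hard unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{PP}}$. Allowing wide clauses repairs the original argument, but loses its bound of three parents per node. Both of our reductions respect that bound.

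## Definitions

An MDP has a finite set of states, an initial state, a finite set of actions, a reward function, and a probability $T(s,a,t)$ of moving from state $s$ to state $t$ under action $a$. The initial state plays no role here and may be chosen arbitrarily. For a set $B$ of states, we write

$$T(s,a,B)=\sum_{t\in B}T(s,a,t).$$

### 2TBNs

In a *factored* MDP, the states are the assignments to a set of fluents, and each action is given by a two-phase temporal Bayes network (2TBN). This is an acyclic graph with one node for the old value and one for the new value of each fluent. Each new node has a table or tree of rational numbers giving the probability that it is 1, as a function of its parents. Arcs between new nodes are called *synchronous*. The *depth* of the network is the number of arcs on a longest path.

### Model Reduction

A partition of the states into blocks is *$\varepsilon$-homogeneous* if

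$$|T(s,a,B)-T(s',a,B)|\le\varepsilon \tag{1}$$

for every action $a$, every block $B$, and every two states $s,s'$ that share a block. One may also require states in a block to have equal, or nearly equal, rewards. In our reductions the blocks are exactly the level sets of the reward, so this requirement is always met.

**Representing Partitions** As in (Goldsmith & Sloan 2000), blocks are given by Boolean formulas on the fluents. We describe the level sets of the reward in the same way.

### Relevant Complexity Classes

A #P function counts the accepting paths of a nondeterministic polynomial-time machine. A PP language consists of the inputs on which such a machine has more accepting than rejecting paths. The class $\mathrm{NP}^{\mathrm{PP}}$ is NP with a PP oracle, and $\mathrm{coNP}^{\mathrm{PP}}$ consists of the complements of its languages. See (Papadimitriou 1994) for background. Our reductions are polynomial-time and many-one.

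For a Boolean formula $\phi(x,y)$ on two disjoint lists of variables, put

$$f(x)=\Pr_y[\phi(x,y)=1],\qquad F=\max_x f(x),$$

where $y$ is uniform. The problem E-MAJSAT asks whether $F>1/2$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for CNF formulas of unrestricted width (Littman, Goldsmith, & Mundhenk 1998). This is the only outside result used in our hardness proofs.

## Hardness of Approximate Stability Testing

The problem FACTORED MDP $\varepsilon$-HOMOGENEITY is the following.

**Instance:** A factored MDP, a partition of its states, and a rational $\varepsilon\in[0,1]$.

**Question:** Does the partition satisfy (1)?

**Theorem 1** FACTORED MDP $\varepsilon$-HOMOGENEITY *is $\mathrm{coNP}^{\mathrm{PP}}$-hard, even with one action, two blocks, and $\varepsilon=1/2$.*

**Proof.** Let $\phi(x,y)$ be an instance of E-MAJSAT. Take as fluents the variables $x$ and $y$ and two more bits, $u$ and $v$. The only action, $a$, keeps $x$ and $u$, sets $v$ to 0, and redraws $y$ uniformly. Let $B$ be the set of states satisfying

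$$v\vee\bigl(u\wedge\phi(x,y)\bigr),$$

and let $A$ be its complement. Neither is empty, since $B$ contains the states with $v=1$ and $A$ contains those with $u=v=0$. The reward is 1 on $B$ and 0 on $A$. This instance can be written down in polynomial time.

The successor of $s=(x,y,u,v)$ is $(x,y',u,0)$ with $y'$ uniform, so

$$T(s,a,B)=1-T(s,a,A)=u\cdot f(x).$$

This number always lies in $[0,F]$. It does not depend on $v$, so it takes both of the values $0$ and $F$ on states with $v=1$, and those states share the block $B$. Hence the largest value of the left side of (1) is exactly $F$. The partition is therefore $1/2$-homogeneous if and only if $F\le 1/2$, that is, if and only if $\phi\notin$ E-MAJSAT. □

**Remark:** The only arcs in this 2TBN run from a fluent's old value to its own new value. Thus the network has depth 1, at most one parent per node, and no synchronous arcs.

In model reduction, one looks for a small homogeneous partition among those that refine the partition by reward. Goldsmith and Sloan's corollary about this problem follows as well.

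**Corollary 2** *Finding the least number of blocks in an $\varepsilon$-homogeneous refinement of the reward partition of a factored MDP is $\mathrm{coNP}^{\mathrm{PP}}$-hard.*

**Proof.** In the MDP above, every refinement of $\{A,B\}$ other than $\{A,B\}$ itself has at least three blocks. So for $\varepsilon=1/2$, the least number is 2 exactly when $\phi\notin$ E-MAJSAT. □

Their abstract also states that the homogeneity test is complete for its class. Here is the upper bound.

**Proposition 3** FACTORED MDP $\varepsilon$-HOMOGENEITY *is in $\mathrm{coNP}^{\mathrm{PP}}$, and so is complete for that class.*

**Proof.** Let $D$ be the product of the denominators of all entries of all the tables or trees. It has polynomially many bits. Each $T(s,a,t)$ is a product with one factor per fluent, and that factor is an entry for the fluent or one minus such an entry. So $D\cdot T(s,a,t)$ is an integer computable in polynomial time. The function

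$$N(s,a,B)=D\cdot T(s,a,B)$$

counts the pairs $(t,i)$ with $t\in B$ and $1\le i\le D\cdot T(s,a,t)$. It is thus in #P, and can be computed by binary search with a PP oracle.

To refute homogeneity, guess $a$, $B$, $s$ and $s'$, check that $s$ and $s'$ share a block, and use the oracle to check that $|N(s,a,B)-N(s',a,B)|>\varepsilon D$. Whether the given formulas form a partition at all can be settled by NP queries, and hence by the same oracle. □

## Hardness with Simple Blocks

The proof of the main theorem is now complete. In a remark after their proof, Goldsmith and Sloan point out that their instances have simply described rewards, at most three parents per node, and depth 2. Our network is sparser than theirs, but our block $B$ is described by an arbitrary formula, while their corresponding block is a conjunction of literals. The next result gives all of these restrictions together.

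**Theorem 4** *Theorem 1 and Corollary 2 hold even when one of the two reward classes is a conjunction of fluents, and the 2TBN has depth 2, at most three parents per node, and all entries in $\{0,1/2,1\}$.*

**Proof.** Given $\phi(x,y)$, write $\neg\phi$ as a circuit with $g\ge1$ gates of fan-in at most 2. Introduce variables $w=(w_1,\dots,w_g)$ for the gates, with $w_g$ for the output. Let $\alpha$ be the assignment to $(x,y,w)$ obtained by evaluating the circuit on the all-zero input.

The *base fluents* are $x$, $y$, $w$, $u$ and $z_0,\dots,z_g$. The only action, $a$, keeps $u$ and redraws the $z_j$ uniformly. If the old value of $u$ is 1, it keeps $x$ and redraws $y$ and $w$ uniformly. Otherwise it sets $(x,y,w)$ to $\alpha$.

We add one *test fluent* for each of the following conditions:

1. $w_j$ equals the value of gate $j$ on the variables for its inputs, for $1\le j\le g$;
2. $\neg u\vee w_g$;
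3. $u\vee z_0\vee z_j$, for $1\le j\le g$.

The action sets each test fluent to the truth value of its condition on the new base fluents. Each condition mentions at most three of them, so the network has the required form. Let $B$ be the set of states in which all test fluents are 1, and let $A$ be its complement. The reward is 1 on $B$ and 0 on $A$.

From a state $s$ with $u=0$, conditions 1 and 2 are certain to hold. Conditions 3 all hold exactly when $z_0=1$ or $z_1=\dots=z_g=1$. So

$$T(s,a,B)=\tfrac12+2^{-g-1}.$$

From a state $s$ with $u=1$, conditions 3 are certain to hold. For each new $y$, exactly one of the $2^g$ values of $w$ meets conditions 1, and it meets condition 2 exactly when $\phi(x,y)$ is false. So

$$T(s,a,B)=2^{-g}(1-f(x))\le\tfrac12.$$

These probabilities do not depend on the old test fluents, so all of them occur within $A$. Since $T(s,a,A)=1-T(s,a,B)$, the largest value of the left side of (1) is

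$$\tfrac12+2^{-g-1}-2^{-g}(1-F)=\tfrac12+2^{-g}\left(F-\tfrac12\right).$$

This is at most $1/2$ if and only if $F\le1/2$. The proof of Corollary 2 applies unchanged. □

## Exact Stability Testing

Goldsmith and Sloan state separately that the case $\varepsilon=0$ is also $\mathrm{coNP}^{\mathrm{PP}}$-hard. We do not claim this, because it would imply a collapse of complexity classes.

A given partition is 0-homogeneous exactly when

$$\sum\bigl(N(s,a,B)-N(s',a,B)\bigr)^2=0,$$

where the sum is over the tuples $(a,B,s,s')$ in (1). The class #P is closed under products and exponential sums, so expanding the squares turns this condition into an equality between two #P functions. Such equalities are decided in the class $\mathrm{C_{=}P}$, which is contained in PP (see Fenner, Fortnow, & Kurtz 1994). Hardness of the exact test would therefore give $\mathrm{coNP}^{\mathrm{PP}}=\mathrm{PP}$.

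## Other Approaches

Keeping the existential variables while redrawing the others is Goldsmith and Sloan's idea. So are the comparison with a state that cannot enter $B$ and, in this setting, the use of fluents that record clause values.

Hardness proofs for Bayesian networks usually simulate a formula by a network, as in (Cooper 1990). This method shows that the MAP problem is $\mathrm{NP}^{\mathrm{PP}}$-hard (Park & Darwiche 2004). The closest such reduction to ours is the one for parameter tuning in (Kwisthout & van der Gaag 2008). It has a node for each connective, and it conjoins the formula with an extra variable to make probability 0 available. Our bit $u$ is the same device. What the proof of Theorem 1 adds is to leave the formula in the partition, and to use the erased bit $v$ to gather every value of $T(s,a,B)$ in one block.

The gate conditions in Theorem 4 are the encoding of (Tseitin 1968). Park and Darwiche also obtain depth 2 by leaving the gate variables unconnected and enforcing their consistency afterward. Clauses that share a literal, and so hold together with probability just above $1/2$, appear in (Akmal & Williams 2021). Theorem 4 is consistent with their algorithm, which compares the satisfaction probability of a single 3CNF formula with a constant. The homogeneity test compares the *difference* of two such probabilities with a constant, and so can be made to depend on their low-order bits.
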